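\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,tcolorbox,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{property}[theorem]{Property}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Hel}{D_{\mathrm{Hel}}^2}
\newcommand{\Ext}{\mathsf{Ext}}
\newcommand{\Bo}{\mathsf{Bo}}
\newcommand{\VF}{\mathsf{VF}}
\newcommand{\VB}{\mathsf{VB}}
\newcommand{\lead}[1]{\medskip\noindent\textbf{\emph{#1}}}

\title{Scaling Test-Time Compute Without Verification Can Be Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract:}
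Does a language model need a verifier in order to learn to use test-time compute well? Setlur et al.\ (2025) argued that it does. In their model, with $n$ samples and a budget of $H$ tokens, they bounded the suboptimality of verifier-free learning below by $H/\sqrt n$ and that of verifier-based learning above by $H/n$. Their lower bound allows experts that have not been optimized for the reward. We determine the minimax rates for an optimized expert and find that the two rates trade places. For $2^d$ candidate rewards, $n$ unlabeled traces from the best policy in a $\chi^2$ ball of constant radius give suboptimality $\Theta(Hd/n)$. With $n$ adaptive verifier queries it is $\widetilde\Theta(H\sqrt{d/n})$, and adding the queries to the traces gains at most a logarithm. We also find the verifier-free rate, up to constants, as a function of the radius and of the expert's optimization error. The upper bounds come from a simple rule: sample $N$ traces from the finetuned model, multiply each likelihood ratio to the base model by an independent uniform number, and keep the trace with the largest product. Three samples turn a first-order cloning error into a second-order one. With more samples the student overtakes its teacher, and until the data become the bottleneck it improves with $N$ at the best worst-case rate available to a perfect verifier.

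\section{Introduction}

There are two standard ways to teach a language model to use a long test-time budget. \emph{Verifier-based} (VB) methods have traces scored and run search or reinforcement learning (RL) against the scores~\cite{cobbe,r1}. \emph{Verifier-free} (VF) methods see only traces written by an expert, as in distillation~\cite{r1,s1}. Setlur, Rajaraman, Levine and Kumar~\cite{setlur} gave a model in which the two can be compared. Traces have $H$ tokens, the expert is the best policy in a $\chi^2$ ball of radius $\kappa$ around the base model, and each learner receives $n$ samples. They proved a VF lower bound of order $H/\sqrt n$ for heterogeneous base models, and a VB upper bound of order $H/n$ for anti-concentrated ones. They concluded that scaling without verification is suboptimal.

Their lower bound, however, ranges over experts that merely lie near the base model. In its hard instances the original expert is judged, on some prompts, by the reversed reward $H-r$. This leaves open the case that matters most for distillation, in which the expert has been trained for the reward. We settle that case, and the conclusion is reversed.

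\begin{tcolorbox}[title=Main theoretical result]
For $\kappa\ge1$, reward classes of size $2^d$, and $\log^2 n\ll d\ll n$, the minimax suboptimality relative to the expert is as follows.
\begin{center}
\begin{tabular}{ll}
\toprule
$n$ adaptive verifier queries & $\widetilde\Theta\big(H\min\{1,\sqrt{\kappa d/n}\}\big)$\\
$n$ traces from the best policy in the ball & $\Theta(Hd/n)$\\
both of the above & $\widetilde\Theta(Hd/n)$\\
$n$ traces from a policy in the ball within $\Delta$ of the best & $\Theta\big(Hd/n+\sqrt{H\Delta d/n}\big)$\\
\bottomrule
\end{tabular}
\end{center}
\end{tcolorbox}

\lead{What takes the place of the verifier?}
Training for a reward moves probability towards better traces, so the likelihood ratio of the expert to the base model is informative about reward. The learner does not know this ratio, nor how it depends on the reward, and the dependence may change from prompt to prompt. We show that this does not matter. Let $q$ be any estimate of the best policy $\pi_e$ in a ball of radius $\kappa\ge1$. Randomized best-of-$N$ selection by the ratio $q/\pi_b$ gives a policy $\hat\pi$ with
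\begin{equation}\label{eq:intro}
J(\pi)-J(\hat\pi)\ \lesssim\ H\Big(\frac{\chi^2(\pi\|\pi_e)}{N}+N\,\Hel(\pi_e,q)\Big)
\qquad\text{for every policy $\pi$ and every $N\ge3$.}
\end{equation}
For $\pi=\pi_e$ and $N=3$ the loss is proportional to the \emph{squared} Hellinger error of $q$, whereas the loss of $q$ itself can be proportional to the unsquared error. For better policies $\pi$, \eqref{eq:intro} is a test-time scaling law that takes the student past the teacher.

\lead{Overview of the proofs.}
Given the score of the runner-up, the selected trace has law proportional to $(q-s\pi_b)_+$ for some $s>0$. This law extrapolates from the base model through $q$, and a pointwise inequality shows that the gain from extrapolating absorbs the first-order error of $q$. A minimax argument then removes the need to estimate the expert at all, so that the VF learner needs only the reward class that a VB learner is given. The VB lower bound hides a linear function over a finite field and counts the transcripts that an adaptive learner can see.

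\lead{Implications and takeaways.}
\begin{enumerate}[nosep]
\item The price of having no verifier is set by how well the expert was optimized. For a well-optimized expert, heterogeneity increases the margin by which the student is guaranteed to beat it.
\item A distilled model should be used together with the base model from which its teacher was trained. Their ratio supplies a selection signal without any reward labels.
\end{enumerate}

\section{Related Work}

Foster, Block and Misra~\cite{fbm} showed that cloning a stochastic expert with reward variance $\sigma^2$ has suboptimality of order $\sigma/\sqrt n$, and that this cannot be improved for general experts. The lower bound of~\cite{setlur} builds on their argument. Rates of order $1/n$ are known for deterministic experts~\cite{fbm} and, in expectation, for tabular problems~\cite{raj}. When only the reward class is small, Joshi et al.~\cite{joshi} sharpened the method of Syed and Schapire~\cite{syed} to the rate $d/n+\sqrt{\Delta d/n}$ for rewards in $[0,1]$, where $\Delta$ is the distance to the \emph{unconstrained} optimum. Chakraborty and Ma~\cite{cm} proved a matching lower bound. These results are the case $\kappa=\infty$ of our VF rate. The best policy in a ball can be $\Omega(H)$ from the unconstrained optimum, and for it they give only $H\sqrt{d/n}$. Chakraborty and Ma also obtain $1/n$ for arbitrary experts under pass@2, where the true reward chooses between two responses. Our learner must make the choice itself. Recent fast rates for regularized inverse RL and adversarial imitation~\cite{sk,zhou} concern divergences, parameters or regularized objectives, while ours concern the reward.

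Reading a likelihood ratio as a reward is the idea behind DPO~\cite{dpo}. Ratios of two models are used to improve generation in contrastive decoding~\cite{cd}, and to train students past their teachers in~\cite{exopd,dopd}. That idea is not ours. We contribute a selection rule for which it is provably optimal when the teacher is seen only through samples.

Huang et al.~\cite{bon} study selection with a given reward model. Building on $\chi^2$ regularization~\cite{chipo}, they obtain a tradeoff of the same shape as~\eqref{eq:intro} from a rectified linear reweighting, and they prove lower bounds on test-time compute. Our extrapolated policy is modeled on theirs, but uses no reward model and no calibration of scores to rewards. Noise is added to best-of-$N$ reward scores for privacy in~\cite{priv}. Conditioning on the runner-up is a device from priority sampling~\cite{priority}. The minimax step in Theorem~\ref{thm:class} adapts exploration by optimization~\cite{lg,frss}.

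\section{Notation and Preliminaries}\label{sec:prelim}

\textbf{Notation.} We write $u_+=\max\{u,0\}$. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants. For distributions on a finite set, $\Hel(p,q)=\sum(\sqrt p-\sqrt q)^2$ and $\chi^2(p\|q)=\sum(p-q)^2/q$, with $0/0=0$. Divergences between policies are averaged over prompts.

\medskip\noindent\textbf{Preliminaries.} We use the model of~\cite{setlur}. A prompt $x$ is drawn from a full-support distribution $\rho$ on a finite set. A trace $\tau$ is a string of $H$ tokens from a finite vocabulary. A policy assigns a distribution over traces to each prompt, and by the chain rule every such policy is autoregressive. The base policy $\pi_b$ has full support. A reward satisfies $r(x,\tau)\in[0,H]$, and $J(\pi)=J_r(\pi)=\E_{\rho,\pi}[r]$. The \emph{heterogeneity} of $\pi$ is $\E_x\operatorname{Var}_{\pi(\cdot|x)}[r]$, written $\sigma_b^2$ for the base and $\sigma_e^2$ for the expert.

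A reward is \emph{bi-level} if it is a sum of per-token rewards that equal $0$ until the problem is solved and $1$ afterwards. Our upper bounds hold for all rewards. In our lower bounds the base is uniform and the reward is an integer $g(x,a_1)\in[0,H]$ determined by the first token. Such a reward is bi-level, with reward $\mathbf 1\{h>H-g(x,a_1)\}$ at step $h$. All policies that we construct in these instances follow the base after the first token.

Let $\Pi_\kappa=\{\pi:\chi^2(\pi\|\pi_b)\le\kappa\}$ for $\kappa>0$, let $\bar\pi_\kappa$ maximize $J$ over $\Pi_\kappa$, and put $\kappa_0=\min\{\kappa,1\}$. The \emph{gap} of an expert $\pi_e\in\Pi_\kappa$ is $J(\bar\pi_\kappa)-J(\pi_e)$. By Cauchy--Schwarz,
\begin{equation}\label{eq:cs}
|J(\pi)-J(\pi_b)|\le\sigma_b\sqrt\kappa\le H\sqrt\kappa/2\qquad(\pi\in\Pi_\kappa),
\end{equation}
so every gap is at most $H\sqrt{\kappa_0}$.

\medskip\noindent\textbf{Learners.} A learner knows $\rho$, $\pi_b$, $\kappa$ and a class $\cR\ni r$, and may return any policy $\hat\pi$. A VF learner sees $n$ independent pairs $x_i\sim\rho$, $\tau_i\sim\pi_e(\cdot|x_i)$ and no rewards. A VB learner adaptively chooses $n$ pairs $(x_i,\tau_i)$ and sees their rewards without noise, including all per-token rewards. This covers on-policy RL as well as the offline VB learners of~\cite{setlur}. Define
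\[
\VF_\Delta=\sup_{\rho,\pi_b,\,|\cR|\le2^d}\ \inf_{\text{VF learners}}\ \sup_{r\in\cR}\ \sup_{\pi_e\in\Pi_\kappa:\ \text{gap}\le\Delta}\ \E\big[J_r(\pi_e)-J_r(\hat\pi)\big].
\]
Define $\VB$ in the same way for VB learners, with benchmark $J_r(\bar\pi_\kappa)$. Define $\mathsf{Both}$ for learners that have $n$ queries and also $n$ traces from an expert of gap zero. Thus $\VF_0$, $\VB$ and $\mathsf{Both}$ share one benchmark.

\section{What Does an Expert Reveal About Its Reward?}\label{sec:reveal}

Fix a prompt and write $p=\pi_e(\cdot|x)$, $b=\pi_b(\cdot|x)$ and $w=p/b$. An expert trained for $r$ should have raised the probability of better traces more than that of worse ones. The next property asks only for a lower bound on this preference.

\begin{property}[Monotone expert]\label{prop:mono}
For $B\ge H$, the expert is \emph{$B$-monotone} if on every prompt
\[
w(\tau')\le\Big(1-\frac{r(\tau)-r(\tau')}{B}\Big)\,w(\tau)\qquad\text{whenever } r(\tau)>r(\tau').
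\]
\end{property}

These are linear inequalities in $p$, and they do not compare traces of equal reward. Every unconstrained optimal policy is $H$-monotone. The property survives reweighting by any nondecreasing function of the reward, even one that varies with the prompt. So the monotone experts for a single reward form a nonparametric family.

Experts in practice are optimized only approximately. To cover them we measure how far the sets $\{w>\theta\}$ are from being superlevel sets of the reward with a margin.

\begin{definition}[Defect]\label{def:defect}
For $B\ge H$, let
\[
\eta_B(p;r,x)=\sup_{\theta>0}\ \min_{t\in[0,H]}\ \sum_\tau\Big[\frac{(r(\tau)-t)^2}{B}\,p(\tau)-(r(\tau)-t)\big(p(\tau)-\theta b(\tau)\big)\Big]_+ .
\]
The \emph{defect} of the expert is $\eta_B(\pi_e)=\E_x\,\eta_B(\pi_e(\cdot|x);r,x)$.
\end{definition}

The defect is controlled by optimization error, both for the $\chi^2$ ball and for the usual KL-regularized objective. Let $\beta_r\in[0,H/(2\sqrt\kappa)]$ be a Lagrange multiplier for the constraint defining $\bar\pi_\kappa$ (Lemma~\ref{lem:kkt}).

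\begin{proposition}[Optimized experts have small defect]\label{prop:defect}\leavevmode
\begin{enumerate}[label=(\alph*),nosep]
\item A $B$-monotone expert has $\eta_B=0$.
\item Every best policy in $\Pi_\kappa$ is $(H+\beta_r)$-monotone. Every expert in $\Pi_\kappa$ with gap at most $\Delta$ has $\eta_B\le2\Delta$ for $B=4(H+\beta_r)$.
\item For $\beta>0$, the maximizer of $J(\pi)-\beta\,\mathrm{KL}(\pi\|\pi_b)$ is $(H+\beta)$-monotone. Every policy within $\Delta$ of the maximum has $\eta_B\le4\Delta$ for $B=2(H+\beta)$.
\end{enumerate}
\end{proposition}

\section{Theory: When Can Test-Time Compute Scale Without Verification?}\label{sec:theory}

We first state the minimax rates and then develop the results behind them. All proofs are in Appendix~\ref{app}.

\begin{theorem}[Main result]\label{thm:main}
There is an absolute constant $C_0$ such that the following holds whenever $C_0\log^2(2n/\kappa_0)\le d\le n$ and $0\le\Delta\le H\sqrt{\kappa_0}$, with $d$ an integer.
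\begin{enumerate}[label=(\roman*)]
\item If $n\ge C_0d/\kappa$, then
$\displaystyle\ \VF_\Delta\asymp\frac{Hd}{n}+\Big(\sqrt{H\Delta}+\frac{\Delta}{\sqrt\kappa}\Big)\sqrt{\frac dn}$.
\item If $n\le d/(4\kappa)$, then $\VF_\Delta\asymp H\sqrt\kappa$.
\item $\displaystyle H\min\Big\{1,\sqrt{\frac{\kappa d}{n\log n}}\Big\}\lesssim\VB\lesssim H\min\Big\{1,\sqrt{\frac{\kappa d}{n}}\Big\}$.
\item If $\kappa\ge1$, then $\mathsf{Both}\gtrsim Hd/(n\log n)$.
\end{enumerate}
The upper bounds do not need the lower bound on $d$. The lower bounds use bi-level rewards.
\end{theorem}

\noindent\textbf{Reading this statement.} Take $\Delta=0$. Up to a logarithmic factor, the comparison is decided by the single number $n\kappa/d$. When it is small, the expert is too close to the base for $n$ traces to identify the reward, and verification wins. When it is large, the traces win. For constant $\kappa$, matching the guarantee of $n$ traces takes about $n^2/d$ queries. At the other extreme, $\Delta=H\sqrt{\kappa_0}$ allows every expert in the ball, and (i) gives $H\sqrt{d/n}$, the rate in the lower bound of~\cite{setlur}.

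\medskip\noindent\textbf{Key insight.} Cloning with Hellinger error $\epsilon$ loses about $\sigma_e\epsilon$ in reward. Moving further in the direction from the base to a monotone expert gains about $\sigma_e^2/B$. The loss minus the gain is $O(B\epsilon^2)$, whatever the value of $\sigma_e$.

\subsection{Lower Bounds for Verifier-Based Learning}\label{sec:vb}

Let the vocabulary be the field $\mathbb F_K$, let prompts be uniform on $\mathbb F_K^m$, and for $s\in\mathbb F_K^m$ put
\begin{equation}\label{eq:linear}
r_s(x,\tau)=H\cdot\mathbf 1\{a_1=\langle s,x\rangle\}.
\end{equation}
The base succeeds with probability $1/K$, and for $1\le\kappa\le K$ the ball contains a policy that succeeds with probability of order $\sqrt{\kappa/K}$. A learner that has to find correct answers by asking gets almost no advantage until it has made order $mK$ queries. Write $\mathrm{adv}_s(\pi)=J_{r_s}(\pi)/H-1/K$.

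\begin{lemma}[Adaptive queries]\label{lem:query}
Let $1\le k\le n$ and $K\ge8n/k$. Let $s$ be uniform on a known affine subspace of $\mathbb F_K^m$ of dimension at least $2k$. Every learner that makes $n$ adaptive queries has $\E\,\mathrm{adv}_s(\hat\pi)\le2e^{-k}$.
\end{lemma}

Taking $k\asymp d/\log n$ and $K\asymp n/k$ gives the lower bound in (iii). Making these prompts rare gives (iv).

\subsection{A Simple Verifier-Free Algorithm}

\begin{tcolorbox}[title={Algorithm 1: Randomized best-of-$N$ by likelihood ratio}]
\textbf{Input:} prompt $x$, base policy $\pi_b$, finetuned policy $q$, integer $N\ge3$.
\begin{enumerate}[nosep]
\item Draw $\tau_1,\dots,\tau_N\sim q(\cdot|x)$ and $U_1,\dots,U_N\sim\mathrm{Unif}(0,1)$, all independent.
\item Return the trace $\tau_i$ with the largest score $U_i\,q(\tau_i|x)/\pi_b(\tau_i|x)$.
\end{enumerate}
\end{tcolorbox}

We write $\Bo_N q$ for the resulting policy. The algorithm uses no reward class and needs no knowledge of $B$, $\kappa$ or how the expert was trained. It turns out to be a mixture of the \emph{extrapolated} distributions
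\[
\Ext_\lambda q=\big(q+\lambda(q-\theta b)\big)_+,\qquad\lambda>0,
\]
where $\theta>0$ makes the total mass one. This $\theta$ exists and is unique, because the mass is continuous in $\theta$ and decreases strictly from $1+\lambda$ until it reaches $0$. The next lemma is the main step of the paper.

\begin{lemma}[Extrapolation]\label{lem:ext}
Fix a prompt. For all distributions $p,q,\pi$ over traces, all $\lambda>0$ and all $B\ge H$,
\[
\E_\pi[r]-\E_{\Ext_\lambda q}[r]\le\frac{B}{2\lambda}\chi^2(\pi\|p)+\frac{3B(1+\lambda)^2}{\lambda}\Hel(p,q)+\lambda\,\eta_B(p;r,x).
\]
\end{lemma}

\begin{theorem}[Verifier-free scaling law]\label{thm:scaling}
For all policies $\pi_e,q,\pi$, all $N\ge3$ and all $B\ge H$,
\[
J(\pi)-J(\Bo_Nq)\le\frac{B\,\chi^2(\pi\|\pi_e)}{N-2}+6NB\,\Hel(\pi_e,q)+(N-1)\,\eta_B(\pi_e).
\]
\end{theorem}

The theorem assumes nothing about how $q$ was obtained, so it also covers misspecified students. For ordinary supervised finetuning it gives the following.

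\begin{corollary}[Finetuning followed by Algorithm 1]\label{cor:sft}
Suppose $\pi_e$ is $B$-monotone and belongs to a finite class $\Pi$. Let $q$ maximize the likelihood of $n$ expert traces over $\Pi$, and put $\epsilon^2=\log(|\Pi|/\delta)/n$. With probability at least $1-\delta$,
\begin{align*}
J(\Bo_3q)&\ge J(\pi_e)+\frac{\sigma_e^2}{4B}-36B\epsilon^2,\\
J(\Bo_Nq)&\ge J(\bar\pi_{\kappa'})-B\Big(\frac{\kappa'}{N-2}+12N\epsilon^2\Big)\qquad\text{for all }N\ge3,\ \kappa'>0.
\end{align*}
For $N=3+\lfloor\sqrt{\kappa'}/\epsilon\rfloor$, the last loss is $O(B\sqrt{\kappa'}\,\epsilon+B\epsilon^2)$.
\end{corollary}

Suppose the expert is $\bar\pi_1$, so that we may take $B=3H/2$. If $\sigma_e=\Omega(H)$, the first line says that $O(\log(|\Pi|/\delta))$ traces suffice to \emph{exceed} it by $\Omega(H)$. The second line says that the same student competes with every larger ball $\Pi_{\kappa'}$ at rate $H\sqrt{\kappa'}\,\epsilon$.

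The dependence on $N$ cannot be improved by a verifier. The following observation is in the spirit of the compute lower bounds of~\cite{bon}.

\begin{proposition}[A perfect verifier has the same rate]\label{prop:compute}
For $N\ge3$ and $0<C\le N$ there are a $2H$-monotone expert and a policy $\pi$ with $\chi^2(\pi\|\pi_e)=C$ such that every rule selecting among $N$ independent expert traces, even with the true rewards, has value at most $J(\pi)-HC/(8N)$.
\end{proposition}

\subsection{Learning From the Reward Class Alone}

Corollary~\ref{cor:sft} assumes a small policy class, while a VB learner assumes only a small reward class. We now give the VF learner that same assumption. The expert may then be impossible to estimate, but the guarantee of Lemma~\ref{lem:ext} survives with the Hellinger error replaced by $O(\log|\cR|/n)$.

\begin{theorem}[No policy class]\label{thm:class}
Let $r\in\cR$ and $\lambda>0$. Consider either of two settings:
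\begin{enumerate}[label=(\alph*),nosep]
\item $\pi_e$ is $B$-monotone for a known $B$, and $\eta=0$;
\item $\pi_e\in\Pi_\kappa$ has gap at most $\Delta$, $B=4(H+\beta_r)$ and $\eta=2\Delta$.
\end{enumerate}
There is a VF learner such that, with probability at least $1-\delta$, for all policies $\pi$,
\[
J(\pi)-J(\hat\pi)\le\frac{B}{2\lambda}\chi^2(\pi\|\pi_e)+\frac{12B(1+\lambda)^2}{\lambda}\cdot\frac{\log(|\cR|/\delta)}{n}+\lambda\eta .
\]
The same bound holds for $J(\pi)-\E J(\hat\pi)$ with $\log|\cR|$ in place of $\log(|\cR|/\delta)$. In setting (a) the learner does not use $\rho$, and the bounds also hold with $\chi^2(\pi\|\pi_b)$ in place of $\chi^2(\pi\|\pi_e)$.
\end{theorem}

Setting (b) yields the upper bound in Theorem~\ref{thm:main}(i). In setting (a), take the expert $\bar\pi_1$, any $\kappa'\ge1$, $n\ge d$, and $\lambda=\sqrt{\kappa'n/d}$. The loss against $\bar\pi_{\kappa'}$ is $O(H\sqrt{\kappa'd/n})$. By Theorem~\ref{thm:main}(iii), no verifier-based learner improves on this by more than $O(\sqrt{\log n})$ in the worst case. So traces from one fixed teacher match adaptive verification against every larger ball.

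\begin{tcolorbox}[title=Takeaways: An optimized expert can replace the verifier]
\begin{itemize}[nosep,leftmargin=1em]
\item For reaching the teacher, its traces give the rate $1/n$ and verifier queries give $1/\sqrt n$.
\item For going beyond the teacher, its traces do as well as verifier queries in the worst case.
\end{itemize}
\end{tcolorbox}

\begin{remark}[Accounting for compute]
As in~\cite{setlur}, $H$ is the length of the returned trace, and the minimax rates place no limit on the computation that defines a policy. Run directly, Algorithm 1 generates $NH$ tokens and scores them under two models. The fast rate in Corollary~\ref{cor:sft} therefore costs a constant factor in test-time compute.
\end{remark}

\section{Illustrating the Reversal}\label{sec:example}

The VB upper bound of~\cite{setlur} is of order $Hd/(c_0n)$. It assumes that the base is \emph{$c_0$-anti-concentrated}: on each prompt, with probability at least $c_0$, a base trace earns at least the mean reward plus $\sqrt{\kappa_x}$ standard deviations, where $\kappa_x=\chi^2(\bar\pi_\kappa(\cdot|x)\|\pi_b(\cdot|x))$. Theorem~\ref{thm:main}(i) attains this guarantee with no verifier and no factor $1/c_0$. The instance of Section~\ref{sec:vb} has small $c_0$, so one may ask whether VF learning can be strictly better when the base is both heterogeneous and anti-concentrated. It can.

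\begin{theorem}[Reversed separation]\label{thm:reverse}
For each $H\ge4$ there are $\rho$, $\pi_b$, $\kappa\in[2/3,3/4]$ and a class of $H^2$ bi-level rewards with the following properties. For every reward in the class, the median over prompts of the base's reward standard deviation is $H/2$, and the base is $\frac12$-anti-concentrated at horizon $H$. If $H\to\infty$ with $n/(H\log H)\to\infty$ and $n/H^2\to0$, then a VF learner with expert $\bar\pi_\kappa$ has expected value $H-o(H)$ for every reward. Every VB learner has expected value at most $2H/3+o(H)$ on average over the class.
\end{theorem}

The instance has one prompt with many slow solutions and a single fast one. The base finds the fast solution about once in $H^2$ attempts, and the expert about once in $H$. The expert rarely uses it, but its likelihood ratio is large, which is what the learner needs.

\section{Discussion, Limitations, and Future Work}

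In the model of~\cite{setlur}, the slow rate of verifier-free learning comes from experts that are poorly optimized or statistically indistinguishable from the base. A well-optimized expert that is distinguishable from the base carries enough information about the reward to give the fast rate, and to support test-time scaling past the expert itself.

\medskip\noindent\textbf{Limitations and future work.} The teacher may well have been trained with a verifier. Our results say that the student need not consult it again. The comparisons are worst-case over reward classes, and we do not claim that traces are better on every instance. The reference policy in Algorithm 1 must be one relative to which the teacher has small defect, such as the teacher's own base model. The learner of Theorem~\ref{thm:class} is not claimed to be computationally efficient, and an efficient version would be valuable. The VB lower bounds use a vocabulary that grows with $n$ and leave logarithmic gaps. We report no experiments. The most direct test of the theory would be to run Algorithm 1 on a distilled reasoning model.

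\appendix
\section{Proofs from Sections \ref{sec:reveal}--\ref{sec:example}}\label{app}

\subsection{Useful Lemmas}

\begin{lemma}[Structure of the best expert]\label{lem:kkt}
For each $r$ there are $\beta=\beta_r\in[0,H/(2\sqrt\kappa)]$ and numbers $c_x\in[-\beta,H]$ with the following properties. Put $s=(c_x-r)_+$. For any best policy $\bar\pi_\kappa$, the ratio $\bar w=\bar\pi_\kappa/\pi_b$ satisfies
\[
r=c_x+\beta\bar w-s,\qquad s\bar w=0,
\]
and $\chi^2(\bar\pi_\kappa\|\pi_b)=\kappa$ if $\beta>0$. With $w=p/b$, the function
\[
g_{r,x}(p)=\tfrac\beta2\,\E_b(w-\bar w)^2+\E_p[s]
\]
is convex in $p$, and $\E_x\,g_{r,x}(\pi_e(\cdot|x))\le\Delta$ for every $\pi_e\in\Pi_\kappa$ with gap at most $\Delta$.
\end{lemma}

\begin{proof}
The policy $\pi_b$ is strictly feasible. By Lagrange duality there is $\beta\ge0$ such that every $\bar\pi_\kappa$ maximizes $L(\pi)=J(\pi)-\frac\beta2\chi^2(\pi\|\pi_b)$ over all policies, and $\beta(\chi^2(\bar\pi_\kappa\|\pi_b)-\kappa)=0$. The maximization separates over prompts. If $\beta>0$, its solution is $\bar w=(r-c_x)_+/\beta$, where $\E_b(r-c_x)_+=\beta$. This equation forces $-\beta\le c_x\le H$. If $\beta=0$, take $c_x=\max_\tau r$. In both cases the stated identities hold. When $\beta>0$, the values of $\beta\bar w$ on a prompt lie in an interval of length $H$, so $\beta^2\kappa=\E_x\operatorname{Var}_b(\beta\bar w)\le H^2/4$.

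Substituting $r=c_x+\beta\bar w-s$ into $L$ gives $L(\bar\pi_\kappa)-L(\pi_e)=\E_x\,g_{r,x}(\pi_e(\cdot|x))$. The left side is at most $\Delta$ because $\beta\chi^2(\pi_e\|\pi_b)\le\beta\kappa=\beta\chi^2(\bar\pi_\kappa\|\pi_b)$.
\end{proof}

\begin{lemma}[Two comparators]\label{lem:comp}\leavevmode
\begin{enumerate}[label=(\alph*),nosep]
\item For $0\le\gamma\le1/H$ there is a policy $\pi$ with $J(\pi)=J(\pi_e)+\gamma\sigma_e^2$ and $\chi^2(\pi\|\pi_e)=\gamma^2\sigma_e^2$.
\item If $\pi_e$ is $B$-monotone, then for every $\pi$ there is $\pi'$ with $J(\pi')\ge J(\pi)$ and $\chi^2(\pi'\|\pi_e)\le\chi^2(\pi\|\pi_b)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take $\pi=\pi_e\cdot(1+\gamma(r-m_x))$, where $m_x$ is the expert's mean reward on $x$.

(b) Fix a prompt. For each $t$, every value of $w$ on $\{r\ge t\}$ is at least every value on $\{r<t\}$, so $p(r\ge t)\ge b(r\ge t)$. The quantile coupling therefore gives a Markov kernel $T$ on traces with $bT=p$ that never lowers the reward. Put $\pi'=\pi T$. By data processing, $\chi^2(\pi T\|bT)\le\chi^2(\pi\|b)$.
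\end{proof}

\subsection{Proof of Proposition~\ref{prop:defect}}

Fix a prompt and $\theta>0$. For a threshold $t$, put $a=r-t$ and let $T=a^2p/B-a(p-\theta b)$ be the expression inside the brackets in Definition~\ref{def:defect}.

\paragraph{Part (a).} We have $T(\tau)\le0$ whenever $t$ lies in the interval
\[
I_\tau=\big[\,r(\tau)-B(1-\theta/w(\tau))_+,\ \ r(\tau)+B(\theta/w(\tau)-1)_+\,\big],
\]
where $I_\tau=[r(\tau),\infty)$ if $w(\tau)=0$. Each $I_\tau$ contains $r(\tau)$ and so meets $[0,H]$. Any two of these intervals meet. This is clear for equal rewards, so let $r(\tau)>r(\tau')$ and write $w,w'$ for the two ratios. If $w'=0$, then $r(\tau)\in I_{\tau'}$. Otherwise $w\ge w'>0$, and
\[
B(1-\theta/w)_++B(\theta/w'-1)_+\ \ge\ B\,\frac{(w-\theta)_++(\theta-w')_+}{w}\ \ge\ B\,\frac{w-w'}{w}\ \ge\ r(\tau)-r(\tau').
\]
Finitely many pairwise intersecting intervals have a common point. Hence some $t\in[0,H]$ makes $T\le0$ on every trace.

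\paragraph{Part (b).} Use the notation of Lemma~\ref{lem:kkt}, with $c=c_x$. Let $r(\tau)>r(\tau')$. If $\bar w(\tau')=0$, the monotonicity inequality is trivial. Otherwise $\beta>0$ and
\[
\frac{\bar w(\tau')}{\bar w(\tau)}=1-\frac{r(\tau)-r(\tau')}{r(\tau)-c}\le1-\frac{r(\tau)-r(\tau')}{H+\beta}.
\]

For the second claim we prove that, for every $p$ and $B=4(H+\beta)$,
\begin{equation}\label{eq:defg}
\eta_B(p;r,x)\le2g_{r,x}(p).
\end{equation}
We may assume that $c+\beta\theta\in[0,H]$ and take $t=c+\beta\theta$. Indeed, if $c+\beta\theta>H$, take $t=H$. Then $a\le0$, so lowering $\theta$ until $c+\beta\theta=H$ can only increase $T$. If $c+\beta\theta<0$, take $t=0$ and raise $\theta$ in the same way. Now $\beta\theta\le B/4$ and $|a|\le B/4$.

Consider a trace with $s=0$, so that $a=\beta(\bar w-\theta)$. If $\beta=0$ then $T=0$. Otherwise,
\[
\frac Tb=\frac{a^2\theta}{B}-\Big(1-\frac aB\Big)a\Big(w-\bar w+\frac a\beta\Big)\le-\frac{a^2}{2\beta}+\frac54|a||w-\bar w|\le\beta(w-\bar w)^2 .
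\]
For a trace with $s>0$ we have $\bar w=0$ and $a=-(\beta\theta+s)$, so
\[
T/b\le(\beta\theta+s)\big(\tfrac54w-\theta\big)\le\beta w^2+2sw .
\]
In both cases $T_+\le b\,(\beta(w-\bar w)^2+2sw)$. Summing gives~\eqref{eq:defg}, and Lemma~\ref{lem:kkt} completes the proof.

\paragraph{Part (c).} The maximizer is $\bar p=b\,e^{(r-c)/\beta}$ for a constant $c=c_x$. It is $(H+\beta)$-monotone because
\[
e^{-u/\beta}\le\frac{\beta}{\beta+u}\le1-\frac{u}{H+\beta}\qquad(0\le u\le H).
\]
On this prompt, the objective of $p$ falls short of the maximum by $\beta\,\mathrm{KL}(p\|\bar p)=\beta\sum p\,\psi(\xi)$, where $\xi=\bar p/p$ and $\psi(\xi)=\xi-1-\log\xi\ge0$. Terms with $p=0$ are defined by continuity. As in part (b), we may assume that $t=c+\beta\log\theta$ lies in $[0,H]$. Then
\[
T/p=a^2/B-a+a\xi e^{-a/\beta},\qquad B=2(H+\beta),
\]
and it suffices to show $T/p\le4\beta\psi(\xi)$ when $p>0$.

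If $a\ge0$, then $T/p\le\frac{a}{\beta+a}\big(\beta(\xi-1)-a/2\big)$. This is positive only if $a<2\beta(\xi-1)$, and then it is at most $2\beta(\xi-1)^2/\xi$. For $\xi\ge1$ we have $\psi(\xi)=\int_1^\xi\frac{v-1}{v}\,dv\ge(\xi-1)^2/(2\xi)$, as required.

If $a=-u<0$, put $\ell=-\log\xi$. Then
\[
T/p=u\big(u/B+1-e^{u/\beta-\ell}\big)\le u\min\{3/2,\ \ell-u/(2\beta)\}.
\]
This is positive only if $u<2\beta\ell$, and then it is at most $\beta\min\{3\ell,\ell^2/2\}\le4\beta\ell^2/(2+\ell)$. Since $e^{-\ell}\ge(2-\ell)/(2+\ell)$ for $\ell\ge0$, we have $\psi(\xi)\ge\ell^2/(2+\ell)$, as required. \qed

\subsection{Analysis of Algorithm 1}

\begin{proof}[Proof of Lemma~\ref{lem:ext}]
Assume $\chi^2(\pi\|p)<\infty$. Let $\theta$ be the normalizer in $\Ext_\lambda q$, and let $t$ attain the minimum in Definition~\ref{def:defect} for this $\theta$. Define, as functions of the trace,
\[
z=\frac{r-t}{B}\in[-1,1],\qquad e=\big[z^2p-z(p-\theta b)\big]_+,\qquad u=q+\lambda(q-\theta b).
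\]
Then $\Ext_\lambda q=u_+$ and $B\sum e\le\eta_B(p;r,x)$. Both $\pi$ and $u_+$ have mass one, so the quantity to be bounded is $B\sum z(\pi-u_+)$.

On each trace, $z(\pi-u_+)\le[z(\pi-u)]_+$. This is immediate if $z\ge0$ or $u\ge0$. In the remaining case the left side is $z\pi\le0$. Next, with $L=1+\lambda$,
\begin{align*}
z(\pi-u)&=z(\pi-p)+Lz(p-q)-\lambda z(p-\theta b)\\
&\le z(\pi-p)+Lz(p-q)-\lambda z^2p+\lambda e .
\end{align*}
Put $h=\sqrt p-\sqrt q$, so that $p-q=2\sqrt p\,h-h^2$. By the AM--GM inequality and $|z|\le1$,
\[
z(\pi-p)\le\frac\lambda2z^2p+\frac{(\pi-p)^2}{2\lambda p},\qquad
Lz(p-q)\le\frac\lambda2z^2p+\Big(\frac{2L^2}{\lambda}+L\Big)h^2 .
\]
The terms in $z^2p$ cancel. The remaining terms are nonnegative and $L\le L^2/\lambda$, so
\[
z(\pi-u_+)\le\frac{(\pi-p)^2}{2\lambda p}+\frac{3L^2}{\lambda}h^2+\lambda e .
\]
Sum over traces and multiply by $B$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:scaling}]
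Fix a prompt and let $S_i$ be the score of $\tau_i$. For $s\ge0$,
\[
\Pr(\tau_i=\tau,\ S_i>s)=\big(q(\tau)-s\,b(\tau)\big)_+ .
\]
The scores thus have the continuous survival function $G(s)=\sum_\tau(q-sb)_+$. They are almost surely distinct, and the variables $G(S_i)$ are independent and uniform. Let $s$ be the second largest score and put $V=G(s)$. Then $V$ is the second smallest of $N$ uniform variables, so it has density $N(N-1)v(1-v)^{N-2}$ on $(0,1)$.

Condition on the index of the winner and on all the other scores. The only constraint on the winner is that its score exceeds $s$. Its trace therefore has law $(q-sb)_+/V$. This equals $\Ext_\lambda q$ for $\lambda=(1-V)/V$, with normalizer $\theta=s/(1-V)$. Integrating against the density of $V$ gives
\[
\E\lambda=N-1,\qquad\E\frac1\lambda=\frac{2}{N-2},\qquad\E\frac{(1+\lambda)^2}{\lambda}=N+1+\frac2{N-2}\le2N .
\]
Average Lemma~\ref{lem:ext} over $\lambda$ and then over prompts.
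\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sft}]
Fix $q'\in\Pi$ and apply Markov's inequality to the square root of its likelihood ratio to $\pi_e$. The probability that $q'$ has likelihood at least that of $\pi_e$ is at most $(1-\Hel(\pi_e,q')/2)^n$. By a union bound, $\Hel(\pi_e,q)\le2\epsilon^2$ with probability at least $1-\delta$. The defect is zero by Proposition~\ref{prop:defect}(a). For the first claim, apply Theorem~\ref{thm:scaling} with $N=3$ to the comparator of Lemma~\ref{lem:comp}(a) with $\gamma=1/(2B)$. For the second, apply it to the policy $\pi'$ that Lemma~\ref{lem:comp}(b) gives for $\pi=\bar\pi_{\kappa'}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:compute}]
Use one prompt and rewards in $\{0,H\}$. Let the expert succeed with probability $\alpha=C/(8N^2)$. Choose the base so that its odds of success are at most half the expert's, and let all policies agree with the base conditionally on the reward. The expert is then $2H$-monotone. Let $\pi$ succeed with probability $\alpha+\sqrt{C\alpha(1-\alpha)}$, which lies in $[C/(4N),1]$. Then $\chi^2(\pi\|\pi_e)=C$. Any selection rule succeeds with probability at most $N\alpha=C/(8N)$.
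\end{proof}

\subsection{Proof of Theorem~\ref{thm:class}}

For each candidate $r\in\cR$ and prompt $x$ we define a number $B_r$, a convex set $\mathcal K_{r,x}$ of distributions, and a convex function $\eta_{r,x}$.
\begin{itemize}[nosep]
\item In setting (a), $B_r=B$, the set $\mathcal K_{r,x}$ consists of the distributions satisfying Property~\ref{prop:mono} for $r$ at $x$, and $\eta_{r,x}=0$.
\item In setting (b), $B_r=4(H+\beta_r)$, the set $\mathcal K_{r,x}$ consists of all distributions, and $\eta_{r,x}=2g_{r,x}$.
\end{itemize}
The learner can compute all of these. By Proposition~\ref{prop:defect}(a) and~\eqref{eq:defg}, $\eta_{B_r}(p;r,x)\le\eta_{r,x}(p)$ on $\mathcal K_{r,x}$. Put
\[
F_{r,x}(p)=\sup_\pi\Big\{\E_\pi[r]-\frac{B_r}{2\lambda}\chi^2(\pi\|p)\Big\}-\lambda\eta_{r,x}(p),\qquad M_r=\frac{3B_r(1+\lambda)^2}{\lambda}.
\]
The function $F_{r,x}$ is finite, and it is concave because $\chi^2$ is jointly convex. Lemma~\ref{lem:ext} says that
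\begin{equation}\label{eq:F}
F_{r,x}(p)-\E_{\Ext_\lambda q}[r]\le M_r\Hel(p,q)\qquad\text{for all $p\in\mathcal K_{r,x}$ and all $q$.}
\end{equation}

\begin{lemma}[One step]\label{lem:step}
Fix a prompt $x$ and a full-support distribution $\mu$ on $\cR$. There are a distribution $\hat\pi$ over traces and numbers $\phi_r(\tau)\ge1/2$, with $\sum_r\mu_r\phi_r(\tau)=1$ for every $\tau$, such that
\[
\E_p\Big[\frac1{\phi_r}\Big]\le1-\frac{F_{r,x}(p)-\E_{\hat\pi}[r]}{4M_r}\qquad\text{for all }r\in\cR,\ p\in\mathcal K_{r,x}.
\]
\end{lemma}

\begin{proof}
The admissible pairs $(\hat\pi,\phi)$ form a compact convex set. Let $f_{r,p}(\hat\pi,\phi)$ be the left side minus the right side. It is continuous and convex in $(\hat\pi,\phi)$, and concave in $p$. By compactness it suffices to satisfy any finite family of the constraints $f_{r,p}\le0$. By the minimax theorem it then suffices to make any given convex combination of these $f_{r,p}$ nonpositive. Concavity in $p$ lets us merge the terms that share a reward. So we must find $(\hat\pi,\phi)$ with $\sum_r\nu_rf_{r,p_r}\le0$, given a distribution $\nu$ on $\cR$ and points $p_r\in\mathcal K_{r,x}$.

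Let $q=\sum_r\nu_rp_r$, and put $P(r,\tau)=\nu_rp_r(\tau)$ and $Q(r,\tau)=\mu_rq(\tau)$. Take
\[
\hat\pi=\Ext_\lambda q,\qquad\phi_r(\tau)=\frac{P(r,\tau)+Q(r,\tau)}{2Q(r,\tau)},
\]
with $\phi_r(\tau)=1$ when $q(\tau)=0$. This pair is admissible. Let $A_r=\sum_\tau\sqrt{p_rq}=1-\Hel(p_r,q)/2\in[0,1]$. Then
\begin{align*}
\sum_r\nu_r\E_{p_r}\Big[\frac1{\phi_r}\Big]=\sum_{r,\tau}\frac{2PQ}{P+Q}
&\le\sum_{r,\tau}\sqrt{PQ}=\sum_r\sqrt{\mu_r\nu_r}\,A_r\\
&\le\Big(\sum_r\nu_rA_r\Big)^{1/2}\le1-\frac14\sum_r\nu_r\Hel(p_r,q).
\end{align*}
The second inequality uses Cauchy--Schwarz and $A_r^2\le A_r$. Together with~\eqref{eq:F}, this gives $\sum_r\nu_rf_{r,p_r}\le0$.
\end{proof}

\paragraph{The learner.} Start with $\mu_1$ uniform on $\cR$. In round $i$, apply Lemma~\ref{lem:step} to $\mu_i$ at every prompt, obtaining a policy $\hat\pi_i$ and functions $\phi_{i,r}(x,\tau)$. Then read the $i$th example and set $\mu_{i+1}(r)=\mu_i(r)\phi_{i,r}(x_i,\tau_i)$. This is again a full-support distribution. Return $\hat\pi=\frac1n\sum_i\hat\pi_i$.

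\paragraph{Analysis.} Now let $r$ be the true reward, and put $G_i=\E_xF_{r,x}(\pi_e(\cdot|x))-J(\hat\pi_i)$. This is determined by the first $i-1$ examples. Given those examples, Lemma~\ref{lem:step} bounds the expectation of $1/\phi_{i,r}(x_i,\tau_i)$ by $1-G_i/(4M_r)\le e^{-G_i/(4M_r)}$. Hence
\[
\frac{1}{\mu_{i+1}(r)}\exp\Big(\frac1{4M_r}\sum_{j\le i}G_j\Big)
\]
is a supermartingale with initial value $|\cR|$. Since $\mu_{n+1}(r)\le1$, we get $\E\exp\big(\sum_iG_i/(4M_r)\big)\le|\cR|$. By Markov's inequality, $\frac1n\sum_iG_i\le4M_r\log(|\cR|/\delta)/n$ with probability at least $1-\delta$. By Jensen's inequality, its expectation is at most $4M_r\log|\cR|/n$. Finally, for every policy $\pi$,
\[
\frac1n\sum_iG_i\ \ge\ J(\pi)-\frac{B_r}{2\lambda}\chi^2(\pi\|\pi_e)-\lambda\eta-J(\hat\pi).
\]
This proves both bounds. In setting (a), nothing in the construction depends on $\rho$, and Lemma~\ref{lem:comp}(b) gives the version with $\chi^2(\pi\|\pi_b)$. \qed

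\subsection{Proof of Theorem~\ref{thm:main}(i) and (ii)}

\paragraph{Upper bounds.} For (ii), return $\pi_b$ and use~\eqref{eq:cs}. For (i), put $\epsilon=\sqrt{d/n}$ and run the learner of Theorem~\ref{thm:class}(b) with
\[
\lambda=\min\Big\{1,\ \epsilon\max\big\{120/\sqrt\kappa,\ \sqrt{H/\Delta}\big\}\Big\},
\]
where $\lambda=1$ if $\Delta=0$. For $C_0\ge120^2$ we have $\lambda\ge120\epsilon/\sqrt\kappa$. Write $\beta=\beta_r$ and $B=4(H+\beta)$. The comparator of Lemma~\ref{lem:comp}(a) with $\gamma=\lambda/B$ gives
\begin{equation}\label{eq:up}
J(\pi_e)-\E J(\hat\pi)\le\frac{48B\epsilon^2}{\lambda}+2\lambda\Delta-\frac{\lambda\sigma_e^2}{2B}.
\end{equation}
If $\beta\le2H$, this is at most $576H\epsilon^2/\lambda+2\lambda\Delta$.

Suppose $\beta>2H$. We show that the last term of~\eqref{eq:up} cancels the first. On each prompt, $\bar w$ has mean one and its values differ by at most $H/\beta$, so $\bar w\ge1/2$. Thus $r=c_x+\beta\bar w$ everywhere, and $\sigma_b^2=\beta^2\kappa$. By Lemma~\ref{lem:kkt}, the ratio $w=\pi_e/\pi_b$ satisfies $\E_{\rho,\pi_b}(w-\bar w)^2\le2\Delta/\beta$. Hence $\Pr_{\rho,\pi_b}(w<1/4)\le32\Delta/\beta$. With $m_x$ the expert's mean reward,
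\[
\sigma_e^2=\E_{\rho,\pi_b}\big[w(r-m_x)^2\big]\ge\frac14\Big(\sigma_b^2-\frac{32H^2\Delta}{\beta}\Big)\ge\frac{\beta^2\kappa}{4}-2\beta\Delta .
\]
Since $B\le6\beta$, the right side of~\eqref{eq:up} is at most $\beta(288\epsilon^2/\lambda-\lambda\kappa/48)+3\lambda\Delta$. The bracket is nonpositive because $288\cdot48\le120^2$.

In both cases the loss is $O(H\epsilon^2/\lambda+\lambda\Delta)$. By the choice of $\lambda$, this is $O(H\epsilon^2+\epsilon\sqrt{H\Delta}+\epsilon\Delta/\sqrt\kappa)$.

\paragraph{Lower bounds.} Fix $f,\gamma\in(0,1]$ with $f\gamma^2\le\min\{\kappa,d/(4n)\}$. The vocabulary is $\{\pm1\}$. With probability $1-f$ the prompt is a dummy, on which every trace earns $H$ and the expert equals the base. Otherwise it is uniform on $\{0,1\}^d$. For $s\in\{0,1\}^d$, the reward $r_s$ is $H$ if $a_1=(-1)^{\langle s,x\rangle}$ and $0$ otherwise. The expert picks the correct first token with probability $(1+\gamma)/2$.

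Then $\chi^2(\pi_e\|\pi_b)=f\gamma^2\le\kappa$ and $J(\pi_e)-J(\pi_b)=Hf\gamma/2$. Since $\sigma_b=H\sqrt f/2$, \eqref{eq:cs} shows that the expert's gap is at most
\begin{equation}\label{eq:gap}
\tfrac H2\big(\min\{f,\sqrt{f\kappa}\}-f\gamma\big).
\end{equation}

Let $g(x)\in[-1,1]$ be the mean first token of the learner's policy on $x\in\{0,1\}^d$, and let $\hat g(s)$ be its Fourier coefficients. Then $J_{r_s}(\hat\pi)-J_{r_s}(\pi_b)=Hf\hat g(s)/2$ and $\sum_s\hat g(s)^2\le1$. Let $P_s$ be the joint law of the data and the learner's random seed under $s$. Let $Q$ be this law when the traces come from $\pi_b$, and put $L_s=dP_s/dQ$. We have $\E_QL_s^2=(1+f\gamma^2)^n\le e^{d/4}$. By Cauchy--Schwarz,
\[
2^{-d}\sum_s\E_{P_s}\hat g(s)=\E_Q\Big[2^{-d}\sum_sL_s\hat g(s)\Big]\le e^{d/8}2^{-d/2}\le e^{-d/5}.
\]
So for some $s$ the expected suboptimality is at least $\frac{Hf}{2}(\gamma-e^{-d/5})$. For $C_0$ large, $e^{-d/5}\le\frac14\sqrt{\kappa_0/n}$. In each choice below $\gamma\ge\frac12\sqrt{\kappa_0/n}$, so the suboptimality is at least $Hf\gamma/4$.

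\begin{itemize}
\item For (ii), note that $\kappa\le1/4$, and take $f=1$ and $\gamma=\sqrt\kappa$. The gap is zero by~\eqref{eq:gap}, and the loss is at least $H\sqrt\kappa/4$.
\item For the first term of (i), take $f=d/(4n)$ and $\gamma=1$. The gap is zero, and the loss is at least $Hd/(16n)$.
\item For the second term of (i), let $f=\max\{\Delta/H,\ \Delta^2/(H^2\kappa)\}\le1$. That term is at most $2H\sqrt{fd/n}$. If $f\le d/n$, the previous item already covers it. Otherwise take $\gamma=\sqrt{d/(4nf)}$. The gap is at most $\Delta$ by~\eqref{eq:gap}, and the loss is at least $\frac H8\sqrt{fd/n}$. \qed
\end{itemize}

\subsection{Proof of Theorem~\ref{thm:main}(iii) and (iv)}

\begin{proof}[Proof of Lemma~\ref{lem:query}]
Give functions on $\mathbb F_K^m\times\mathbb F_K$ the inner product $\E_x\sum_a$. The functions $\psi_s(x,a)=\mathbf 1\{a=\langle s,x\rangle\}-1/K$ have norm at most one. They are orthogonal, because $\Pr_x(\langle s-s',x\rangle=0)=1/K$ for $s\ne s'$. The first-token distribution of a policy $\pi$ also has norm at most one, and its inner product with $\psi_s$ is $\mathrm{adv}_s(\pi)$. By Bessel's inequality,
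\begin{equation}\label{eq:bessel}
\sum_s\mathrm{adv}_s(\pi)^2\le1\qquad\text{for every policy }\pi .
\end{equation}

Let $W$ be the given subspace, and fix the learner's random seed. A query reveals only whether $\langle s,x\rangle=a_1$. At any time, let $W'$ be the affine subspace of $W$ cut out by the equations confirmed so far. If $\langle\cdot,x\rangle$ is constant on $W'$, the answer is already determined. Call a query a \emph{hit} if its answer is not determined in this way and is yes. Each hit lowers $\dim W'$ by one. By induction on time, the transcript up to any moment is determined by the set of times of the hits up to that moment. Also,
\[
\sum_{j\le k}\binom nj\le(en/k)^k\le(K/e)^k .
\]

Each choice of times for the first $k$ hits is consistent with at most $|W|K^{-k}$ values of $s$. So the probability of at least $k$ hits is at most $e^{-k}$, and this event contributes at most $e^{-k}$ to the expected advantage. The values of $s$ with fewer than $k$ hits lead to at most $(K/e)^k$ different outputs. By~\eqref{eq:bessel}, their squared advantages sum to at most $(K/e)^k$. By Cauchy--Schwarz and $|W|\ge K^{2k}$, they contribute at most $\sqrt{(K/e)^k/|W|}\le(eK)^{-k/2}\le e^{-k}$.
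\end{proof}

\paragraph{Parameters.} Let $k=\lfloor d/(3\log_2(16n))\rfloor$ and $m=3k$, and let $K$ be the power of two in $[8n/k,16n/k)$. The class~\eqref{eq:linear} has $K^m\le2^d$ members. For $C_0$ large, $k\asymp d/\log n$ and $2e^{-k}\le\frac1{16}\sqrt{\kappa_0/n}$.

\paragraph{Lower bound in (iii).} The policy that puts mass $1/K+\Gamma$ on the correct token and is uniform on the others has $\chi^2$ divergence $\Gamma^2K^2/(K-1)$ from the base. Therefore
\[
\mathrm{adv}_s(\bar\pi_\kappa)\ge\min\Big\{1-\frac1K,\ \frac{\sqrt{\kappa(K-1)}}{K}\Big\}\ge\frac12\min\Big\{1,\sqrt{\frac{\kappa k}{16n}}\Big\}.
\]
By Lemma~\ref{lem:query} with $W=\mathbb F_K^m$, the learner's expected advantage is at most $2e^{-k}$, which is at most half of the right side. This gives the claim.

\paragraph{Upper bound in (iii).} This argument is standard. Query $n$ independent pairs from $\rho\times\pi_b$, choose any $\hat r\in\cR$ consistent with the answers, and return a best policy $\hat\pi$ in $\Pi_\kappa$ for $\hat r$. Let $Z=\Pr_{\rho,\pi_b}(\hat r\ne r)$. A union bound gives $\Pr(Z>u)\le|\cR|e^{-nu}$, so $\E Z\le(d+1)/n$. By optimality of $\hat\pi$ and Cauchy--Schwarz,
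\[
J_r(\bar\pi_\kappa)-J_r(\hat\pi)\le\E_{\rho,\pi_b}\Big[(r-\hat r)\,\frac{\bar\pi_\kappa-\hat\pi}{\pi_b}\Big]\le2H\sqrt{\kappa Z}.
\]
Take expectations. The bound $H$ is trivial.

\paragraph{Part (iv).} Let $f=k/(16n)$. With probability $f$ draw a prompt from the instance~\eqref{eq:linear}, and otherwise use a dummy prompt as before. The expert always gives the correct token on the non-dummy prompts. It is optimal, and its $\chi^2$ divergence from the base is $f(K-1)\le1\le\kappa$. Draw $s$ uniformly. We may assume that the learner sees the traces before it queries.

By Markov's inequality, with probability at least $15/16$ at most $k$ of the traces have non-dummy prompts. Given such a sample, $s$ is uniform on an affine subspace of dimension at least $2k$. By Lemma~\ref{lem:query}, the conditional expected loss is then at least $Hf(1-1/K-2e^{-k})\ge Hf/2$. The loss is never negative, so its expectation is $\Omega(Hf)=\Omega(Hd/(n\log n))$. \qed

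\subsection{Proof of Theorem~\ref{thm:reverse}}

There are three equally likely prompts and $2H^2$ tokens. On two \emph{easy} prompts, a fixed half of the first tokens earn $H$ and the others earn $0$. On the \emph{hard} prompt, a fixed half earn $0$. Of the other $H^2$ tokens, one unknown token earns $H$ and the rest earn $1$. The median standard deviation under the base is $H/2$. On the hard prompt, the base has mean reward $\mu=\frac12+\frac{H-1}{2H^2}\le\frac58$ and second moment at most $1$, so its variance is $v\le\frac34$.

\paragraph{The expert.} The unique maximizer of $J(\pi)-\chi^2(\pi\|\pi_b)$ has $\bar w=(r-c_x)_+/2$. On the easy prompts $c_x=H-4\ge0$, so it is always correct and $\kappa_x=1$. On the hard prompt $\bar w=1+(r-\mu)/2$ and $\kappa_x=v/4$. Set $\kappa=(2+v/4)/3\in[2/3,3/4]$. Then this policy is $\bar\pi_\kappa$, with multiplier $\beta_r=2$.

The anti-concentration threshold is $H/2+H/2=H$ on the easy prompts and $\mu+v/2\le1$ on the hard prompt. In both cases the base reaches it with probability $1/2$.

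\paragraph{Verifier-free learning.} The expert is $(H+2)$-monotone, and it gives the unknown token probability at least $1/(4H)$. Let $\pi$ agree with the expert on the easy prompts and always choose the unknown token on the hard one. Then $J(\pi)=H$ and $\chi^2(\pi\|\pi_e)\le4H/3$. Theorem~\ref{thm:class}(a) with $\lambda=\sqrt{Hn/\log H}$ gives
\[
H-\E J(\hat\pi)\lesssim H\sqrt{H\log H/n}=o(H).
\]

\paragraph{Verifier-based learning.} Fix the learner's seed, and consider the run in which no query on the hard prompt returns $H$. It tests at most $n$ candidates and outputs one fixed policy. The actual run coincides with it unless the unknown token is among those tested. Averaged over the $H^2$ candidates, the learner's policy therefore picks the unknown token with probability at most $(n+1)/H^2$. Its value is at most $\frac{2H}3+\frac13\big(1+\frac{n+1}{H}\big)=\frac{2H}{3}+o(H)$. \qed

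\end{document}
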